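# Sharp Relaxation Time Bounds for Gibbs Sampling of Matrix Langevin Posteriors on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of the Gibbs sampler of Sengupta et al. (2017) for the matrix Langevin distribution is analyzed. The sampler updates the factors of an ordered singular value decomposition of an $n\times p$ parameter. Fix $n\ge p\ge2$, and consider a single-component joint conjugate posterior whose modal parameter has singular values bounded away from 0 and 1. The relaxation time is shown to be of exact order $N$, the sample size. No fixed set of exact conditional updates, each holding the left or the right singular vectors fixed, does better. If the ordering is dropped, the random-scan spectral gap has exact order $\delta^2+1/N$, where $\delta$ is the smallest spacing of those singular values. Adding von Mises rotation steps gives a gap of order one, and the random scan then mixes in $O(\log N)$ steps from any fixed start. For $n>p$, concentrated mixtures with any number of components are constructed in which the original sampler, started in a fixed open set, misses every true component for order $N$ sweeps with high probability.

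**Keywords:** Gibbs sampler, Matrix Langevin distribution, Mixture model, Spectral gap, Stiefel manifold.

## 1 Introduction

Orthonormal frames are recorded in vectorcardiography, in the study of cometary orbits and in diffusion tensor imaging. Their sample space is the Stiefel manifold, and one brain image can supply tens of thousands of them. At this scale it matters how the number of Markov chain Monte Carlo iterations grows with the sample size $N$.

The standard model for such data is the matrix Langevin ($\mathcal{ML}$) distribution (Downs, 1972; Khatri and Mardia, 1977). Hoff (2009) showed how to simulate from it, and Lin, Rao and Dunson (2017) fitted mixtures by data augmentation. Sengupta et al. (2017) wrote the parameter as $F=MDV^T$ with $d_1>\dots>d_p$, constructed conjugate priors, and obtained a Gibbs sampler that updates $M,V,d_1,\dots,d_p$ in turn. They offered it as a scalable alternative to data augmentation and left its ergodic properties for future work. Pal et al. (2020) developed the single-component framework further. We know of no convergence rate for these samplers.

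The closest theoretical work is that of Ascolani and Zanella (2024). They prove that, for regular models of fixed dimension, the mixing time of a Gibbs sampler from a warm start stays bounded as $N\to\infty$. They also point out that their method does not control spectral gaps. Celeux, Hurn and Robert (2000) discuss the difficulties that ordering constraints cause in mixtures, and Fukumizu and Amari (2000) show how a singular parametrization creates plateaus in neural networks. The obstruction found here is a plateau created by an ordering constraint.

We determine the order of the spectral gap for three samplers. Suppose that $n\ge p\ge2$ are fixed and the prior is the joint conjugate one. Suppose also that the posterior modal parameter has singular values in $[\epsilon,1-\epsilon]$, with smallest spacing $\delta\ge0$. For one component the results are as follows.

| Sampler | Random-scan gap on functions of $F$ |
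|---|---|
| Ordered, as in Sengupta et al. (2017) | $\asymp 1/N$ |
| Ordering removed | $\asymp\delta^2+1/N$ |
| Ordered, with joint rotations of $M$ and $V$ | $\asymp1$ |

The first line holds however well separated the singular values are. In that case the slow region lies away from the posterior mode, so there is no conflict with warm-start results.

In summary, the article provides (i) a lower bound on relaxation time that no rearrangement of the original updates can avoid, (ii) matching upper bounds and a modification that gains the full factor $N$, and (iii) a mixture example in which the slowdown occurs from an open set of initial values.

Section 2 collects properties of the $\mathcal{ML}$ distribution. Section 3 treats a single component and Section 4 treats mixtures. Section 5 discusses what remains open.

**Notational Convention**

- $\mathcal V_{n,p}$ = Stiefel manifold, and $I^\star$ = first $p$ columns of $I_n$.
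- $\mathcal S_p=\{d:d_1>\dots>d_p>0\}$, $D=\operatorname{diag}(d)$, $d_0=\infty$ and $d_{p+1}=0$.
- $\Upsilon$ = product of normalized Haar measures and Lebesgue measure.
- $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Frobenius, operator and $L^2(\pi)$ norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\pi$.
- $A=U_A|A|$ is a polar decomposition, with $|A|=(A^TA)^{1/2}$. Both factors are smooth functions of a full-rank $A$.
- $c,C$ = positive constants that may change from line to line. In Sections 2 and 3 they, and the constants in $\asymp$, depend only on $n,p,\epsilon$ and any subscripts.

## 2 $\mathcal{ML}$ distribution on the Stiefel manifold

The $\mathcal{ML}(A)$ density with respect to normalized Haar measure is $\exp\{\langle A,X\rangle-\Phi(A)\}$, where $\Phi(A)=\log{}_0F_1(n/2,A^TA/4)$. Put $\phi(d)=\Phi(I^\star D)$ and $h=\nabla\phi$. Then $\Phi(MDV^T)=\phi(d)$, and the mean is $\nabla\Phi(MDV^T)=M\operatorname{diag}(h(d))V^T$ (Khatri and Mardia, 1977).

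### 2.1 Concentration around the mode

The first lemma is a standard packing bound; compare Kirchheim and Preiss (2002).

**Lemma 1.** Let a compact group act orthogonally on $\mathbb R^k$. Fix $z$, write $|q|=\|qz-z\|$, and let $\operatorname{vol}(r)$ be the Haar measure of $\{q:|q|\le r\}$. For $s\ge1$ and $a,r>0$,
$$\operatorname{vol}(sr)\le(2s+1)^k\operatorname{vol}(r),\qquad \int e^{-a|q|^2/r^2}dq\le C_{a,k}\operatorname{vol}(r).$$

**Proof of Lemma 1.** A maximal $r$-separated set of orbit points within distance $sr$ of $z$ has at most $(2s+1)^k$ elements. The $r$-balls around them cover that part of the orbit, and each has measure $\operatorname{vol}(r)$. Summing over the shells $jr\le|q|<(j+1)r$ gives the second bound. ∎

**Lemma 2.** Let $n\ge p\ge1$, $X\sim\mathcal{ML}(A)$ and $\rho^2=\|(X-U_A)|A|^{1/2}\|^2=2\langle A,U_A-X\rangle$.

(a) $\mathbb Ee^{\rho^2/4}\le C$.

(b) $\mathbb P(\|X-U_A\|\le r)\ge c_r$ for every $r>0$.

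(c) If $|A|\succeq\sigma I$ with $\sigma>0$, then $\|\mathbb EX-U_A\|+\mathbb E\|X-U_A\|^2\le C/\sigma$ and $\mathbb P(\|X-U_A\|>r)\le Ce^{-\sigma r^2/4}$.

**Proof of Lemma 2.** The density is proportional to $e^{-\rho^2/2}$. Apply Lemma 1 to $O(n)$ and $z=U_A|A|^{1/2}$. The integrals of $e^{-\rho^2/2}$ and $e^{-\rho^2/4}$ are both $\asymp\operatorname{vol}(1)$, which gives (a).

Applied to the point $(z,U_A/r)$, Lemma 1 shows that $\{\rho\le1,\ \|X-U_A\|\le r\}$ has Haar measure at least $c_r\operatorname{vol}(1)$. This gives (b).

The second moment and tail bounds in (c) follow from (a). For the mean, take $A=I^\star D$. Then $\mathbb EX-I^\star$ is diagonal with entries $-\mathbb E\|Xe_j-I^\star e_j\|^2/2$. ∎

### 2.2 Properties of $\log{}_0F_1$

Fix $\epsilon\in(0,1/2)$. We consider $n\times p$ matrices $\Psi$ whose singular values satisfy
$$1-\epsilon\ge\psi_1\ge\dots\ge\psi_p\ge\epsilon.\tag{A}$$
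Write $L(F)=\langle F,\Psi\rangle-\Phi(F)$ and $\omega(r)=\min(r,r^2)$.

**Lemma 3.** (a) $0\prec\nabla^2\Phi\preceq pI$. For $d\in\mathbb R_+^p$,
$$|h_i-h_j|\le p|d_i-d_j|,\qquad h_j\le pd_j,\qquad 1-h_j\le C/d_j.$$

(b) Under (A), $L$ has a unique maximizer $\hat F$, and $L(\hat F)-L(F)\asymp\omega(\|F-\hat F\|)$. If $\Psi=I^\star\operatorname{diag}(\psi)$, then $\hat F=I^\star\hat D$, where $h(\hat d)=\psi$, $\hat d_j\asymp1$, and $\hat d_i-\hat d_j\asymp\psi_i-\psi_j$ for $i<j$.

**Proof of Lemma 3.** (a) The Hessian is the covariance of $X$. We have $\|X\|^2=p$, and $\mathcal V_{n,p}$ lies in no hyperplane, so the Hessian bounds follow. Thus $h$ is $p$-Lipschitz. It also commutes with signed permutations, which gives the next two bounds. The last follows from $\sum_jd_j(1-h_j)=\mathbb E\rho^2/2$.

(b) Lemma 3 of Sengupta et al. (2017) states that $\phi(d)\ge(1-s)\sum_jd_j-C_s$ for every $s>0$. Hence $L(F)\le C-\frac\epsilon2\sum_jd_j$, while $L(0)=0$. So $\hat F$ exists and $\|\hat F\|\le C$. The two-sided estimate follows from concavity, the bounded gradient, and $\nabla^2\Phi\asymp I$ on bounded sets.

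For diagonal $\Psi$, uniqueness and sign symmetry make $\hat F$ diagonal. Since $h_j$ is odd and increasing in $d_j$, we get $\hat d_j\ge\psi_j/p$. Strong monotonicity of $h$, applied to $\hat d$ and its $(i,j)$ transposition, gives $(\psi_i-\psi_j)(\hat d_i-\hat d_j)\ge c(\hat d_i-\hat d_j)^2$. Together with (a), this finishes the proof. ∎

## 3 Gibbs sampling for the $\mathcal{ML}$ distribution

### 3.1 Sampler construction

Under the joint conjugate prior of Sengupta et al. (2017), with hyperparameters $(\nu_0,\Psi_0)$, the posterior of $x=(M,d,V)$ is
$$\pi(dx)\propto e^{\nu\ell(x)}\Upsilon(dx),\qquad \ell(x)=L(MDV^T)=\sum_jd_jB_{jj}-\phi(d).$$
Here $\nu=\nu_0+N$, the modal parameter is $\Psi=(\nu_0\Psi_0+\sum_iX_i)/\nu$, and $B$ is the symmetric part of $M^T\Psi V$.

**Throughout this section $n\ge p\ge2$, $\nu\ge1$, and (A) holds.** For data from any full-rank $\mathcal{ML}$ distribution, (A) holds almost surely for some fixed $\epsilon$ and all large $N$. By orthogonal invariance we take $\Psi=I^\star\Lambda$ with $\Lambda=\operatorname{diag}(\psi)$. Put
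$$\delta=\min_{j<p}(\psi_j-\psi_{j+1}),\qquad W=\nu\{L(\hat F)-\ell\},\qquad u=\|MV^T-I^\star\|=\|M-I^\star V\|.$$
Operator monotonicity of the square root gives
$$|\Psi VD|\succeq\epsilon D.\tag{1}$$

**Definition 1.** The *ordered sampler* $\mathsf O$ on $\mathcal V_{n,p}\times\mathcal S_p\times O(p)$ uses the updates
$$M\sim\mathcal{ML}(\nu\Psi VD),\qquad V\sim\mathcal{ML}(\nu\Psi^TMD),$$
and, for each $j$, a draw of $d_j$ from its full conditional on $(d_{j+1},d_{j-1})$. The *unordered sampler* $\mathsf U$ has $d\in\mathbb R_+^p$ and draws each $d_j$ on $(0,\infty)$.

Sampler $\mathsf O$ is the one-component case of Algorithm 1 of Sengupta et al. (2017), with the joint prior. As in that algorithm, $M$ is drawn on the whole manifold.

**Definition 2.** Let $R_{ij}(\theta)$ be the rotation in the coordinate plane $(i,j)$. The *rotation sampler* $\mathsf R$ adds to $\mathsf O$, for each $i<j$, the update
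$$(M,V)\mapsto(MR_{ij}(\theta),VR_{ij}(\theta)),$$
where $\theta$ has density proportional to $e^{\nu\ell}$ at the new point.

This is a group move in the sense of Liu and Sabatti (2000); Hoff (2009) uses two-column updates for a single orthogonal matrix. With $y_{ij}=(B_{ii}-B_{jj})/2$, along the rotation we have
$$\ell=\text{const}+(d_i-d_j)(y_{ij}\cos2\theta+B_{ij}\sin2\theta).\tag{2}$$
So $2\theta$ is von Mises with concentration $\kappa_{ij}=\nu|d_i-d_j|(y_{ij}^2+B_{ij}^2)^{1/2}$, which is constant along the rotation. No evaluation of ${}_0F_1$ is needed.

Each update $b$ acts on $L^2(\pi)$ as a conditional expectation $P_b$. For a sampler with $J$ updates, define
$$\mathcal E(f)=\sum_b\|f-P_bf\|_\pi^2,\qquad\gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$
The infimum is over functions of $F=MDV^T$, so switches between decompositions of the same $F$ play no role. The random scan $P=J^{-1}\sum_bP_b$ has spectral gap $\gamma/J$ on these functions.

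For a sweep $T=P_1\cdots P_J$ in any order, let $t_{\rm rel}$ be the least $t$ such that $\|T^tf\|_\pi\le\frac12\|f\|_\pi$ for all centered functions $f$ of $F$. The next lemma is known in substance (Gao, 2015; Chlebicka, Łatuszyński and Miasojedow, 2023).

**Lemma 4.** We have $t_{\rm rel}\ge1/(4\gamma)$. For $\mathsf O$ and $\mathsf R$, also $t_{\rm rel}\le3J^2/\gamma$.

**Proof of Lemma 4.** Orthogonality gives
$$\|f-P_bg\|_\pi^2\le\|f-P_bf\|_\pi^2+\|f-g\|_\pi^2.\tag{3}$$
Iterating yields $\|f-T^tf\|_\pi^2\le t\mathcal E(f)$, and the first claim follows.

Let $f_0=f,f_1,\dots,f_J=Tf$ be the successive projections. The distance from $f$ to the range of the $i$th projection is at most $\|f-f_i\|_\pi$. Therefore
$$\mathcal E(f)\le J^2\sum_i\|f_i-f_{i-1}\|_\pi^2=J^2(\|f\|_\pi^2-\|Tf\|_\pi^2).$$
The updates of $\mathsf O$ and $\mathsf R$ preserve functions of $F$, so this bound can be iterated. ∎

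### 3.2 Lower bound for the ordered parametrization

**Theorem 1.** On the ordered space there are functions $f(V)$ and $g(M)$, both determined by $F$, such that $\operatorname{Var}_\pi f>0$ and
$$\|f-g\|_\pi^2\le C\nu^{-1}\operatorname{Var}_\pi f.$$
Consequently, any $J$ exact conditional updates, each holding $M$ or $V$ fixed, have $\gamma\le CJ/\nu$ and $t_{\rm rel}\ge c\nu/J$.

**Proof of Theorem 1.** Let $\bar\psi=p^{-1}\sum_j\psi_j$ and $\Delta=\psi_1-\psi_p$. By Lemma 3, $\bar\psi\sum_jd_j-\phi(d)$ attains its maximum $\bar\ell$ at a point $a\mathbf1$ with $a\asymp1$. Put $s_j=d_j-d_{j+1}$ and $Y_j=\sum_{i\le j}(B_{ii}-\bar\psi)$. Summation by parts gives
$$\ell=\Big\{\bar\psi\sum_jd_j-\phi(d)\Big\}+\sum_{j<p}s_jY_j-\frac{d_p}2\|(MV^T-I^\star)\Lambda^{1/2}\|^2.\tag{4}$$

Write $i'=p+1-i$ and define the Lipschitz function
$$w(X)=\Big(\frac\epsilon{2p}-\sum_{i=1}^p(1-X_{i'i}^2)\Big)_+.$$
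Take $f=w(V)$, $g=w(M)$ and $\Omega=\{f>0\}\cup\{g>0\}$. Then $|f-g|\le Cu\,\mathbb I_\Omega$.

For either $X=V$ or $X=M$, the Cauchy–Schwarz inequality gives
$$B_{ii}\le\{\psi_{i'}^2+2\Delta(1-X_{i'i}^2)\}^{1/2}\le\psi_{i'}+\Delta(1-X_{i'i}^2)/\epsilon.$$
For $1\le j<p$, the $j$ smallest $\psi_i$ sum to at most $j\bar\psi-\Delta/p$. Hence $Y_j\le-\Delta/(2p)$ on $\Omega$. By (4) and Lemma 3, on $\Omega$,
$$\ell-\bar\ell\le-c\Big\{\omega(\|d-a\mathbf1\|)+\Delta\sum_{j<p}s_j+u^2\Big\}.$$
When $d_p<a/2$, the first term in braces absorbs the bounded quantity $u^2$.

Let $\sigma=(\sqrt\nu+\nu\Delta)^{-1}$. Since $\nu\omega(r)\ge\sqrt\nu r-1$, on $\Omega$ we get
$$e^{\nu(\ell-\bar\ell)}\le C\exp\Big\{-c\Big(\sqrt\nu|d_p-a|+\sum_{j<p}s_j/\sigma+\nu u^2\Big)\Big\}.\tag{5}$$
Now consider the box
$$E=\{0\le d_p-a\le\nu^{-1/2},\ \ s_j\le\sigma\ (j<p),\ \ u\le\nu^{-1/2}\}.$$
Under $\Upsilon$, the matrices $MV^T$ and $V$ are independent and Haar distributed. Integrating (5) and using Lemma 1 gives
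$$\int_\Omega u^2e^{\nu(\ell-\bar\ell)}d\Upsilon\le C\nu^{-1}\Upsilon(E).$$
On $E$ we have $|B_{ii}-\bar\psi|\le\Delta+u$, so (4) gives $\ell\ge\bar\ell-C/\nu$ for every $V$. Because $w$ is nonconstant on $O(p)$,
$$\inf_{s\in\mathbb R}\int_E(f-s)^2e^{\nu(\ell-\bar\ell)}d\Upsilon\ge c\,\Upsilon(E).$$
The last two displays prove the inequality.

An update holding $V$ fixed has $P_bf=f$. One holding $M$ fixed has $\|f-P_bf\|_\pi\le\|f-g\|_\pi$. Lemma 4 completes the proof. ∎

**Remark for Theorem 1.** On $\Omega$ the singular vectors appear in reverse order. The likelihood would reverse the $d_j$ too, but the constraint presses them together instead. The parameter $F$ is then almost unchanged by a joint rotation of $M$ and $V$, although each matrix determines the other to within $\nu^{-1/2}$. The theorem covers even the two-block sampler with updates $(M,d)\mid V$ and $(V,d)\mid M$.

### 3.3 Properties of the rotation sampler

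We combine a drift inequality with a local Poincaré inequality, following the strategy of Bakry et al. (2008). The resulting bound for $\mathsf R$ will also give the matching bounds for $\mathsf O$ and $\mathsf U$.

**Lemma 5.** There is a constant $a_1$ such that the random scan of $\mathsf R$ satisfies
$$P^3W\le(1-c)W+C.\tag{6}$$
The same constants work if rotations are skipped whenever $d_1>a_2$, for any $a_2\ge a_1$.

**Proof of Lemma 5.** After any update, the expected value of $\ell$ is within $C/\nu$ of its supremum over the points that the update can reach. For $M$, $V$ and rotations this is Lemma 2(a). For $d_j$, the deficit $\varphi=\nu(\sup\ell-\ell)$ is convex. Contracting the interval by one half toward its minimizer gives $\int e^{-\varphi/2}\le2\int e^{-\varphi}$, and hence $\mathbb E\varphi\le C$.

Let $\Gamma(x)$ be the supremum of the gains in $\ell$ available in one update. We have shown that
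$$P_bW\le W+C,\qquad PW\le W-\nu\Gamma/J+C.$$
It therefore suffices to prove $\Gamma+P\Gamma+P^2\Gamma\ge cW/\nu$.

We use $\partial_{d_j}\ell=B_{jj}-h_j$ and $|\partial_{d_j}^2\ell|\le p$. A *cluster at scale $s$* is a maximal run of indices whose consecutive $d$-gaps are at most $s$. Set $a_0=\epsilon/(4p^2)$ and $\beta=a_0/2$.

*Case 1: $d_1>a_1$.* Some $j\le p$ has $d_j-d_{j+1}\ge d_1/p$. Lower $d_j$ by $d_1/(2p)$. If $a_1$ is large, then $h_j\ge1-\epsilon/2$ along the way, while $B_{jj}\le1-\epsilon$. Thus $\Gamma\ge cd_1\ge cW/\nu$.

*Case 2: $d_1\le a_1$ and $d_p\le a_0$.* Let $j$ be the first index of the last cluster at scale $a_0$. Then $h_j\le p^2a_0=\epsilon/4$, and $d_j$ can be raised by $a_0$. At the conditional mode of $M$ we have $M^T\Psi VD=|\Psi VD|$, so $B_{jj}\ge\epsilon$ by (1). By Lemma 2(b), an $M$-update gives $B_{jj}\ge\epsilon/2$ with probability at least $c$. Hence $P\Gamma\ge c\ge c'W/\nu$.

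In the remaining cases all $d_j$ lie in $(a_0,a_1]$. Put $S=B-\operatorname{diag}(h(d))$ and $g=\max_{i,j}|S_{ij}|\le2$. Let $Z$ be the skew part of $M^T\Psi V$. The Euclidean gradient of $L$ and the tangential gradient of $\ell$ in $M$ satisfy
$$\nabla L(F)V=(I-MM^T)\Psi V+M(S+Z),$$
$$\nabla_M\ell=(I-MM^T)\Psi VD+\tfrac12M(ZD+DZ+SD-DS).$$
These identities, concavity and Lemma 3 give
$$(W/\nu)^{1/2}\le C\|F-\hat F\|\le C\|\nabla L(F)\|\le C(\|\nabla_M\ell\|+g).\tag{7}$$

*Case 3: $g\le\|\nabla_M\ell\|$.* The second derivatives of $\ell$ in $M$ are bounded, so a geodesic step gains $c\|\nabla_M\ell\|^2\ge c'W/\nu$.

Otherwise $W/\nu\le Cg^2$. Choose $i\le j$ with $|S_{ij}|=g$.

*Case 4: $d_i-d_j>\beta g$.* Here $|B_{ij}|=g$ and $2|y_{ij}|\le2g+p(d_i-d_j)$. By (2), a rotation can gain
$$(d_i-d_j)\Big(\sqrt{y_{ij}^2+g^2}-y_{ij}\Big)\ge\frac{(d_i-d_j)g^2}{2|y_{ij}|+g}\ge\frac{g^2}{3/\beta+p}.$$

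*Case 5: $d_i-d_j\le\beta g$.* Then $i$ and $j$ lie in one cluster at scale $\beta g$, on which $|h_k-h_i|\le g/8$. The corresponding block of $B-h_iI$ has norm at most $2pg$, and rotations within the cluster preserve this norm.

Consider a rotation $(k,l)$ in the cluster, with $k<l$. At its mode, $B_{kk}$ and $B_{ll}$ become the larger and smaller eigenvalues of the $(k,l)$ block. By Lemma 2(b), they come within $g/8$ of these values with probability at least $c$.

If $i<j$, the eigenvalues of the $(i,j)$ block differ by at least $2g$. One such rotation therefore produces an index $k$ with $|B_{kk}-h_i|\ge7g/8$. If $i=j$, this already holds.

Suppose the difference is positive, and let $k_0$ be the first index of the cluster. At most one more rotation gives $B_{k_0k_0}-h_{k_0}\ge5g/8$. Raising $d_{k_0}$ by $\beta g$ is allowed and gains at least $\beta g^2/2$. If the difference is negative, use the last index of the cluster and lower it, noting that $\beta g<d_p$. In both cases $\Gamma+P\Gamma+P^2\Gamma\ge cg^2$. ∎

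**Lemma 6.** For each $\lambda>0$ there is $\lambda'\le C_\lambda$ such that every square-integrable function $f$ of $F$ satisfies
$$\inf_{s\in\mathbb R}\int_{W\le\lambda}(f-s)^2d\pi\le C_\lambda\sum_{b\in\mathsf R}\int_{W\le\lambda'}(f-P_bf)^2d\pi.$$

**Proof of Lemma 6.** We use paths on a group, as in Diaconis and Saloff-Coste (1993). Constants may depend on $\lambda$.

Write $M=QI^\star$ with $Q\in O(n)$, and lift $\Upsilon$ accordingly. Let $q=(Q,V)$ act by $qA=QAV^T$, and put $|q|=\|q\hat F-\hat F\|$. This size is subadditive and invariant under inversion. Mirsky's inequality $\|d-\hat d\|\le\|F-\hat F\|$ gives $\|F-\hat F\|\asymp|q|+\|d-\hat d\|$. Hence, for some $r=C\nu^{-1/2}$,
$$\{W\le\lambda\}\subset E_r:=\{(q,d):|q|\le r,\ \|d-\hat d\|_\infty\le r,\ d\in\mathcal S_p\}.$$
On $E_{Cr}$ the function $W$ is bounded, so the density of $\pi$ is constant there up to bounded factors.

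We first factor any $q=(Q,V)$ with $|q|\le2r$. Since $\|V\hat D^2V^T-\hat D^2\|\le C|q|$ and $\hat d_j\asymp1$,
$$|V_{ij}|\,|\hat d_i-\hat d_j|\le C|q|.\tag{8}$$
The joint rotation $(R_{ij}(\theta)\oplus I,R_{ij}(\theta))$ has size $\sqrt2|\sin\theta|\,|\hat d_i-\hat d_j|$.

Reduce $V$ column by column, multiplying $q$ on the left by joint rotations. In column $j$, choose $i\ge j$ with $|V_{ij}|\ge p^{-1/2}$. If $i>j$, move this entry to the diagonal by a quarter turn. Then eliminate each $V_{lj}$, $l>j$, by a rotation with $|\sin\theta|\le\sqrt p\,|V_{lj}|$. By (8), each rotation has size at most $C$ times that of the current element. A final joint sign change leaves an element $(Q',I)$. Thus $q$ is a product of boundedly many factors of size at most $Cr$, each a joint rotation, a sign change, or of the form $(Q',I)$.

Now fix $(q,z)$ with $|q|\le2r$ and $\|z\|_\infty\le2r$. Suppose that $x=(q_0,d)$ and $x'=(q_0q,d+z)$ both lie in $E_r$. Join them by multiplying on the right by the factors of $q$. Then add the positive $z_j$ in increasing order of $j$, and the negative $z_j$ in decreasing order. This path respects the ordering and stays in $E_{Cr}$.

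Each step $y\to y'$ either leaves $F$ unchanged or can be made by one update $b$. In the latter case $P_bf(y)=P_bf(y')$, so
$$(f(y)-f(y'))^2\le2(f-P_bf)^2(y)+2(f-P_bf)^2(y').\tag{9}$$
Every point of the path is the image of $x$ under a $\Upsilon$-preserving map. Integrate (9) over $x$ and then over $(q,z)$. The admissible $(q,z)$ have measure at most $C\Upsilon(E_r)$, by Lemma 1 and because $E_r$ allows every $d=\hat d+z$ with $r>z_1>\dots>z_p>0$. We obtain
$$\iint_{E_r^2}(f(x)-f(x'))^2d\Upsilon\,d\Upsilon\le C\Upsilon(E_r)\sum_b\int_{E_{Cr}}(f-P_bf)^2d\Upsilon.$$
The left side equals $2\Upsilon(E_r)\inf_s\int_{E_r}(f-s)^2d\Upsilon$. ∎

**Theorem 2.** (a) $\gamma_{\mathsf R}\asymp1$. This remains true if rotations are skipped whenever $d_1>a_2$, for a sufficiently large constant $a_2$.

(b) For every $\alpha>0$ and every start $(M,d,V)$, the law of $F$ under the random scan of $\mathsf R$ is within total variation distance $\alpha$ of its posterior after $C_\alpha\log(2+\nu+d_1)$ steps.

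**Proof of Theorem 2.** (a) Put $W_1=1+W$. We have
$$2f(x)f(y)\le f(x)^2\frac{W_1(y)}{W_1(x)}+f(y)^2\frac{W_1(x)}{W_1(y)}.$$
Together with reversibility and $0\preceq P\preceq I$, this gives
$$\int f^2\Big(1-\frac{P^3W_1}{W_1}\Big)d\pi\le\langle f,(I-P^3)f\rangle_\pi\le3\mathcal E(f).\tag{10}$$
By (6), the factor in parentheses is at least $c-C\,\mathbb I(W\le\lambda)$ for a constant $\lambda$. Apply (10) to $f-s$, with $s$ given by Lemma 6. Choose $a_2\ge a_1+1$ so that $d_1\le a_2$ on $\{W\le\lambda'\}$. Then $\operatorname{Var}_\pi f\le C\mathcal E(f)$. The bound $\gamma\le J$ is trivial.

(b) Initially $W\le C\nu(1+d_1)$, so (6) gives $\mathbb EW\le C$ after $C\log(2+\nu+d_1)$ steps. With probability at least $1-\alpha/4$, the next $C_\alpha$ steps contain the consecutive updates $M,V,d_1,\dots,d_p$. Condition on the labels of these steps. Since $P_bW\le W+C$, we have $W\le C_\alpha$ at both ends of that sweep, outside an event of probability $\alpha/4$.

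The conditional log-densities in the sweep are then $C_\alpha\nu$-Lipschitz. The densities of $M$ and $V$ are therefore at most $C_\alpha\nu^C$. That of $d_j$ is at most $C_\alpha\nu+C/l$, where $l$ is the length of its interval. The first interval is infinite. By induction on $j$, all later intervals have length at least $c_\alpha/\nu$, outside an event of probability $\alpha/4$.

Finally, $d\pi/d\Upsilon\ge ce^{-W}$ because $\int e^{-W}d\Upsilon\le C$. Apart from mass $3\alpha/4$, the law of the chain thus has $\pi$-density at most $C_\alpha\nu^C$. Further updates preserve this bound. By (a), another $C_\alpha\log(2\nu)$ steps suffice. ∎

### 3.4 Exact orders for the ordered and unordered samplers

The next lemma bounds the cost of imitating a rotation by updates of $M$ and $V$. It holds on both the ordered and the unordered space. Let $\partial_{ij}$ denote the derivative along rotation $(i,j)$.

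**Lemma 7.** Let $f$ be a square-integrable function of $F$. Put $\tilde f=P_MP_Vf$ and $\mathcal E_0=\|f-P_Mf\|_\pi^2+\|f-P_Vf\|_\pi^2$. Then
$$\|f-\tilde f\|_\pi^2\le\mathcal E_0,\qquad\int_{\max_kd_k\le a_2}(\partial_{ij}\tilde f)^2d\pi\le C\nu\mathcal E_0.\tag{11}$$
If rotation $(i,j)$ is performed only where $\max_kd_k\le a_2$ and $\kappa_{ij}\ge\kappa_0\ge0$, then
$$\|f-P_{ij}f\|_\pi^2\le C\Big(1+\frac\nu{1+\kappa_0}\Big)\mathcal E_0.$$

**Proof of Lemma 7.** The first bound is (3). Put $f_1=P_Vf$, a function of $(M,d)$. Then $\tilde f(V,d)$ is the mean of $f_1$ under $M\sim\mathcal{ML}(A)$, where $A=\nu\Psi VD$. Hence
$$\partial_{ij}\tilde f=\operatorname{Cov}\big(f_1,\ \nu\langle\Psi(\partial_{ij}V)D,M-U_A\rangle\mid V,d\big).$$
By (1), the second variable has absolute value at most $C\nu\|(M-U_A)D^{1/2}\|\le C\sqrt\nu\rho$. Lemma 2(a) gives $(\partial_{ij}\tilde f)^2\le C\nu\operatorname{Var}(f_1\mid V,d)$. The mean of this variance is at most $\|f_1-P_Mf\|_\pi^2\le2\mathcal E_0$, which proves (11).

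Next let $v(x)=e^{\kappa\cos x}$. For $0\le x\le y\le\pi$, we have $\sqrt{v(y)/v(x)}\le e^{-c\kappa(y-x)^2}$. Write $\varphi(y)-\varphi(0)=\int_0^y\varphi'$ and apply Young's convolution inequality on each half circle. This gives
$$\int_{-\pi}^\pi(\varphi-\varphi(0))^2v\le\frac C{1+\kappa}\int_{-\pi}^\pi(\varphi')^2v.$$
A half turn is a joint sign change, so $\tilde f$ depends only on $2\theta$ along each rotation orbit. Applying the last display on each orbit gives $\|\tilde f-P_{ij}\tilde f\|_\pi^2\le C\nu\mathcal E_0/(1+\kappa_0)$. Finally, use $\|f-P_{ij}f\|_\pi\le\|f-\tilde f\|_\pi+\|\tilde f-P_{ij}\tilde f\|_\pi$. ∎

**Theorem 3.** For $n\ge p\ge2$, uniformly over $\nu\ge1$ and $\Psi$ satisfying (A),
$$\gamma_{\mathsf O}\asymp\nu^{-1}.$$
In particular, $t_{\rm rel}\asymp\nu$ for every scan order of $\mathsf O$.

**Proof of Theorem 3.** Theorem 2(a) and Lemma 7 with $\kappa_0=0$ give $\operatorname{Var}_\pi f\le C\nu\mathcal E_{\mathsf O}(f)$. Combine this with Theorem 1 and Lemma 4. ∎

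**Theorem 4.** Under the same assumptions,
$$\gamma_{\mathsf U}\asymp\delta^2+\nu^{-1}.$$

**Proof of Theorem 4.** The posterior law of $F$ is the same on the ordered and unordered spaces.

*Upper bound on the gap.* Integrating (6) gives $\pi(W)\le C$. Smoothness of the polar factor near $\hat F$ gives $u\le C\min(1,\|F-\hat F\|)$. Hence $\pi(u^2)\le C/\nu$.

Choose $i$ with $\psi_i-\psi_{i+1}=\delta$, and put
$$w_k(X)=\sum_{j=1}^p(X_{ij}+\mathrm iX_{i+1,j})^{2k},\qquad1\le k\le p.$$
Each $f_k=w_k(V)$ is a complex-valued function of $F$, and
$$\mathcal E_{\mathsf U}(f_k)\le\|w_k(V)-w_k(M)\|_\pi^2\le C/\nu.$$
By Newton's identities the $f_k$ cannot all vanish at a point. By compactness, $\sum_k|f_k|^2\ge c$.

Rotate rows $i$ and $i+1$ of both $M$ and $V$ through the angle $\theta=\{p(1+\delta\sqrt\nu)\}^{-1}$. This map preserves $\Upsilon$ and multiplies $f_k$ by $e^{2k\mathrm i\theta}$. By Lemma 3, it increases $\|F-\hat F\|$ by at most $C\theta\delta\le C\nu^{-1/2}$. It therefore maps a set $\{W\le C\}$ of probability at least $1/2$ into a set $\{W\le C'\}$.

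Comparing $f_k$ at a point and at its image gives $\sum_k\operatorname{Var}_\pi f_k\ge c\theta^2$. Taking real and imaginary parts, we get $\gamma_{\mathsf U}\le C/(\nu\theta^2)\le C(\delta^2+\nu^{-1})$.

*Lower bound on the gap.* Conditioning also on the rank order of the $d_j$ can only reduce expected conditional variances. Hence $\mathcal E_{\mathsf U}\ge\mathcal E_{\mathsf O}$. By Theorem 3, we may assume that $\delta\sqrt\nu$ exceeds a large constant.

Add to $\mathsf U$ the rotations, allowed only where $\max_kd_k\le a_2$ and $\kappa_{ij}\ge c_1\nu\delta^2$. By Lemma 7, the enlarged sampler has $\mathcal E\le C\delta^{-2}\mathcal E_{\mathsf U}$. We repeat the proof of Lemma 5 for its random scan, relabeling so that $d$ is decreasing.

Cases 1–3 are unchanged. In the other cases, $\|F-\hat F\|\le Cg$ by (7). If $i=j$, then $d_i$ can move by $\beta g$ in either direction, which gains $cg^2$. Suppose $i<j$, and take $c_2$ and then $c_1$ small.

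- If $g\le c_2\delta$, Mirsky's inequality gives $h_i-h_j\ge3\delta/4$. Then $d_i-d_j\ge3\delta/(4p)$ and $y_{ij}\ge\delta/4$. So Case 4 applies and its rotation is allowed.
- If $g>c_2\delta$ and Case 4 applies, then $\kappa_{ij}\ge\nu\beta g^2$. The rotation is again allowed.

Thus (6) holds outside the set $\mathcal F$ on which all $d_k\in(a_0,a_1]$ and some pair $i\ne j$ has
$$|B_{ij}|>c_2\delta,\qquad|y_{ij}|\le2|B_{ij}|.$$
On $\{W\le\lambda'\}$, both $g$ and $\|F-\hat F\|$ are at most $C\nu^{-1/2}$. The estimate in the first item then shows that all rotations are allowed there. Since $P^3W\le W+C$ everywhere, (10) and Lemma 6 give, after subtracting a constant from $f$,
$$\|f\|_\pi^2\le C\delta^{-2}\mathcal E_{\mathsf U}(f)+C\int_{\mathcal F}f^2d\pi.\tag{12}$$

To bound the last term, fix a large $\lambda_1$ and move each $x\in\mathcal F$ as follows. If $\sqrt\nu|S_{ii}|\ge\lambda_1+p$, shift $d_i$ by $\nu^{-1/2}$ in the direction of the sign of $S_{ii}$. This lowers $W$ by at least $\lambda_1$.

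Otherwise shift $d_i$ by $\nu^{-1/2}$ away from $d_j$, which raises $W$ by at most $\lambda_1+2p$. By (2), $|\partial_{ij}W|\ge c_2\delta\sqrt\nu$ then holds at all rotation angles of absolute value at most $1/10$. Rotate downhill through
$$\theta=\frac{2\lambda_1+2p}{c_2\delta\sqrt\nu}.$$
For $\delta\sqrt\nu$ large, $\theta\le1/10$ and the shifts keep $d_i$ positive. Again $W$ falls by at least $\lambda_1$ in total.

We have used at most $6p^2$ maps $\Theta$, each preserving $\Upsilon$. Along each path the density stays above $e^{-\lambda_1-2p}$ times its initial value. Use (9) for the shift. For the rotation, replace $f$ by $\tilde f$ at both ends, integrate $\partial_{ij}\tilde f$, and use (11). On the part $\mathcal F_\Theta$ where $\Theta$ is used, this yields
$$\int_{\mathcal F_\Theta}(f-f\circ\Theta)^2d\pi\le C_{\lambda_1}(1+\nu\theta^2)\mathcal E_{\mathsf U}(f),\qquad\int_{\mathcal F_\Theta}(f\circ\Theta)^2d\pi\le e^{-\lambda_1}\|f\|_\pi^2.$$
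Therefore
$$\int_{\mathcal F}f^2d\pi\le C_{\lambda_1}\delta^{-2}\mathcal E_{\mathsf U}(f)+12p^2e^{-\lambda_1}\|f\|_\pi^2.$$
The constants in (12) do not depend on $\lambda_1$, so a large $\lambda_1$ lets us absorb the last term. Hence $\gamma_{\mathsf U}\ge c\delta^2$. ∎

## 4 Gibbs sampling for Mixture of $\mathcal{ML}$ distributions

### 4.1 A trap that tolerates changing allocations

A sweep of the mixture sampler of Sengupta et al. (2017) draws the allocations, then the parameters of each component, and then the Dirichlet weights. Under either of their two prior structures, sweep $t$ updates a given component by
$$M\sim\mathcal{ML}(\nu_t\Psi_tVD+G),\qquad V\sim\mathcal{ML}(\nu_t\Psi_t^TMD+H).$$
It then draws $d_1,\dots,d_p$ in turn, from densities proportional to
$$\exp\{\nu_t(B_{jj}d_j-\phi(d))+b_jd_j\}\quad\text{on }(d_{j+1},d_{j-1}).$$
The pair $(\nu_t,\Psi_t)$ depends on the current allocation, and $B$ is computed from $\Psi_t$. The terms $G,H,b$ are fixed hyperparameters, and vanish for the joint prior.

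**Lemma 8.** Let $n\ge p\ge2$, and let $\mathcal N$ be a compact set of full-rank matrices with $\|\Psi\|_2<1$. Suppose that $a>0$ and $V_*\in O(p)$ satisfy
$$(V_*^T|\Psi|V_*)_{11}<h_1(a\mathbf1)<(V_*^T|\Psi|V_*)_{jj}\qquad(j\ge2,\ \Psi\in\mathcal N).\tag{13}$$
Let $\Psi_t\in\mathcal N$ and $\nu_t\ge\nu$ be chosen before the updates of sweep $t$, in any way that depends on the past. For all $r',\alpha>0$ there are $r_0,c_0>0$ with the following property. For all large $\nu$, and every start with $\|V-V_*\|+\|d-a\mathbf1\|\le r_0$,
$$\mathbb P\big(\|F_t-aU_{\Psi_t}\|\le r'\text{ for }1\le t\le c_0\nu\big)\ge1-\alpha.$$

**Proof of Lemma 8.** Constants here may depend on $\mathcal N,a,V_*,G,H,b$. Take $r$ small, and consider a sweep that starts in
$$\mathcal R=\{\|V-V_*\|\le r,\ \|d-a\mathbf1\|_\infty\le r\}.$$
Write $\Psi=\Psi_t$ and $\zeta=d_1-d_p+1/\nu$. Primes denote new values, and expectations are conditional on the past and on $(\nu_t,\Psi_t)$.

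The conditional mode of $M'$ is $U_\Psi V+O(\zeta)$. By Lemma 2(c), $M'=U_\Psi V+\xi$ with $\|\mathbb E\xi\|+\mathbb E\|\xi\|^2\le C\zeta$. Also $\|\xi\|\le Cr$, outside an exceptional event whose probability is exponentially small in $\nu$.

The parameter of the $V$-update, divided by $\nu_td_p$, is $|\Psi|V+\Psi^T\xi+O(\zeta)$. The polar factor of $|\Psi|V$ is $V$. By Taylor's theorem, the conditional mode of $V'$ is $V+\mathcal L\xi+O(\|\xi\|^2+\zeta)$, where $\mathcal L$ is a bounded linear map not depending on $\xi$. A second use of Lemma 2(c) gives
$$\|\mathbb E(V'-V)\|+\mathbb E\|V'-V\|^2\le C\zeta.\tag{14}$$
Outside another exceptional event, $\|V'-V\|\le Cr$, and so $B_{jj}=(V_*^T|\Psi|V_*)_{jj}+O(r)$.

By (13), wherever $\|d-a\mathbf1\|_\infty\le2r$, the log-density of $d_1$ has slope at most $-c\nu$. That of each other $d_j$ has slope at least $c\nu$. By concavity, these bounds extend from the relevant endpoint to the whole conditional interval. Hence
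$$d_1'-d_2,\quad d_1'-d_2',\quad\dots,\quad d_{p-1}'-d_p'$$
are successively dominated by exponential variables of rate $c\nu$, as long as the earlier ones are at most $r/p$. We also call the sweep exceptional if one of them exceeds $r/p$.

Let $e_t$ be their sum on a nonexceptional sweep, and zero otherwise. Then $\mathbb Ee_t\le C/\nu$. On a nonexceptional sweep, $d_1'-d_p'\le e_t$ and $|d_j'-d_2|\le e_t$ for all $j$.

Stop at time $\lfloor c_0\nu\rfloor$, or earlier at the first sweep that is exceptional or ends outside $\mathcal R$. Up to this time, $\mathbb E\sum_te_t\le Cc_0$, and the expected sum of the values of $\zeta$ is at most $C(r_0+c_0)$. By (14), the Doob decomposition and Doob's maximal inequality,
$$\mathbb E\max_t\|V_t-V_0\|\le C(r_0+c_0)+C\sqrt{r_0+c_0}.$$
For small $r_0,c_0$ and large $\nu$, Markov's inequality and a union bound show that, with probability at least $1-\alpha$, no sweep is exceptional or leaves $\mathcal R$. In that case $F_t=aU_{\Psi_t}+O(r)$ throughout. ∎

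For a single $\Psi$ with $1>\psi_1>\psi_p>0$, condition (13) can always be met. Choose $a$ with $h_1(a\mathbf1)=\bar\psi$. Let the first column of $V_*$ be an eigenvector of $|\Psi|$ for $\psi_p$. Complete it by an orthonormal basis in which the remaining diagonal entries are equal. Every inequality in (13) then has margin at least $(\psi_1-\psi_p)/p^2$.

### 4.2 Slow convergence from an open set of initial values

**Theorem 5.** (a) Let $n\ge p\ge2$, and fix $\Psi$ satisfying (A) with $\psi_1>\psi_p$. There are $r,c_0>0$ and a nonempty open set of starts, all independent of $\nu$, with the following property. For large $\nu$, sweeps of $\mathsf O$ in the order $M,V,d_1,\dots,d_p$ satisfy $\|F_t-\hat F\|\ge r$ for all $1\le t\le c_0\nu$, with probability at least $0.99$.

(b) Let $n>p\ge2$ and $K\ge1$. Let $A_1,\dots,A_K$ be full-rank matrices with distinct polar factors $U_k$, each having distinct singular values. Draw the data independently from $\sum_kw_k\mathcal{ML}(\lambda A_k)$, with all $w_k>0$. Run the $K$-component sampler of Sengupta et al. (2017), with either prior and fixed hyperparameters.

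For every sufficiently large fixed $\lambda$, there are $c_0>0$ and a nonempty open set of starts such that the following holds almost surely for all large $N$. With probability at least $0.99$, every sampled $F_k$ stays at distance at least 1 from every true parameter $\lambda A_l$ during the first $c_0N$ sweeps.

**Proof of Theorem 5.** (a) Apply Lemma 8 with $\mathcal N=\{\Psi\}$. The singular values of $aU_\Psi$ are equal, and by Lemma 3 those of $\hat F$ are not.

(b) In this proof $c$ and $C$ do not depend on $\lambda$. For fixed $x\in\mathbb R_+^p$, Laplace's method at the mode $I^\star$ gives the classical expansion
$$\phi(\lambda x)=\lambda\sum_ix_i-\frac{n-p}2\sum_i\log(\lambda x_i)-\frac12\sum_{i<j}\log\{\lambda(x_i+x_j)\}+\text{const}+o(1).$$
When convex functions converge pointwise to a differentiable limit, their gradients converge. Hence
$$\lambda\{1-h_i(\lambda x)\}\longrightarrow\frac{n-p}{2x_i}+\sum_{j\ne i}\frac1{2(x_i+x_j)}.$$
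The mean $\Psi_k$ of component $k$ therefore has $1-\psi_1\asymp\psi_1-\psi_p\asymp1/\lambda$. The construction after Lemma 8 gives $a_k\asymp\lambda$ and $V_{*,k}$. For large $\lambda$, these satisfy (13) on
$$\mathcal N_k=\{\Psi:\|\Psi-\Psi_k\|\le\lambda^{-2}\}.$$

Call a state *trapped* if, for every $k$, its $k$th weight is at least $w_k/2$ and $\|F_k-a_kU_k\|\le1$. At a trapped state, the log-density of component $k$ is
$$-\frac{a_k}2\|X-U_k\|^2+O(\log\lambda).$$
So for a small fixed $r_1$, an observation within $r_1$ of $U_k$ is allocated to component $k$ with probability at least $1-Ce^{-c\lambda}$. By Lemma 2(c) and the strong law, eventually all but a fraction $Ce^{-c\lambda}$ of the observations lie within $r_1$ of the mode of the component that generated them.

By Hoeffding's inequality, a sweep from a trapped state misallocates at most $Ce^{-c\lambda}N$ observations, except with probability exponentially small in $N$. For large $\lambda$, its inputs then satisfy $\Psi_{t,k}\in\mathcal N_k$ and $\nu_{t,k}\ge w_kN/2$. The new Dirichlet weights are at least $w_k/2$, again with exponentially small failure probability.

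Start at a trapped state with each $(V_k,d_k)$ within $r_0$ of $(V_{*,k},a_k\mathbf1)$. These starts contain a nonempty open set. Modify the chain by substituting the inputs $(N,\Psi_k)$ whenever the actual inputs violate the conditions above. Apply Lemma 8 to each modified component, with $r'=1/2$ and $\alpha=1/(200K)$.

Since $a_k\|U_\Psi-U_k\|\le C/\lambda\le1/2$ on $\mathcal N_k$, the lemma keeps every $\|F_k-a_kU_k\|\le1$ for $c_0N$ sweeps, with probability at least $0.995$. On this event, a first substitution or weight failure must occur in a sweep from a trapped state. By a union bound, this has probability $o(1)$. Hence the original chain stays trapped for $c_0N$ sweeps with probability at least $0.99$.

At a trapped state, the singular values of each $F_k$ differ by at most 2. Those of each $\lambda A_l$ spread over an interval of length at least $c\lambda$. For large $\lambda$, the required distance follows from Mirsky's inequality. ∎

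**Remark for Theorem 5.** In (a) the posterior concentrates at $\hat F$. The worst-case total variation mixing time is therefore at least of order $N$, against $O(\log N)$ for $\mathsf R$ from the same starts. For $p=2$ and $h_1(a\mathbf1)=\bar\psi$, condition (13) holds for half of all $V_*\in O(2)$ in Haar measure.

## 5 Discussions and Future directions

For one component under (A), the ordered Gibbs sampler loses a factor of exact order $N$ in relaxation time. Reordering or blocking its updates cannot recover this factor as long as each update holds $M$ or $V$ fixed. Removing the ordering recovers it only when the singular values are separated. Joint rotations recover it uniformly, including at ties.

The relaxation time is a worst-case quantity. With separated singular values, a chain started near the mode need not visit the slow region. Sengupta et al. (2017) recommend such an initialization, and Theorem 5 shows how much it can matter. We claim no lower bound from a warm start in that setting.

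Several questions remain. The dependence of the constants on $n$, $p$ and $\epsilon$ has not been tracked, and the limit $\psi_1\to1$ is relevant for highly concentrated data. Our upper bounds concern one component and the joint prior; a mixture may have further bottlenecks that rotations do not remove. We also do not know whether the total variation mixing time of $\mathsf O$ is $O(N)$ from every fixed start.
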